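# The Exact Limits of Betting with Pointwise Kernel Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential kernelized Stein discrepancy test of Martinez-Taboada and Ramdas keeps its wealth nonnegative by bounding the Stein kernel from below at each past observation. We determine how fast the wealth can grow when the kernel, the bounds and the bets are all chosen optimally. Consider a standard Gaussian null in dimension $d$ and a mean shift of fixed length $r$ in an unknown direction. After $e^{\beta d}$ observations, the best growth rate is asymptotically the fraction $1-(1-\sqrt{1-e^{-2\beta}})^2$ of the Kullback–Leibler divergence. If past observations may also receive arbitrary predictable nonnegative weights, the best fraction after $e^{\gamma\sqrt d}$ observations is $1-(1-\gamma/r)_+^2$. A mixture likelihood ratio, by comparison, reaches any fraction below one after $O(d)$ observations. Both limits are attained by Stein kernels built from Mehler's kernel. At polynomial sample sizes, such a kernel raises the growth rate of the original test from $O(d^{-3/2})$ to order $d^{-1/2}$, and no kernel gains more than a further logarithmic factor.

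## 1 INTRODUCTION

A sequential goodness-of-fit test observes $X_1,X_2,\ldots\sim Q$ and gathers evidence against $H_0:Q=P$. In testing by betting, the evidence is the wealth of a gambler whose bets are fair under $P$. Its exponential growth rate cannot exceed the Kullback–Leibler (KL) divergence of $Q$ from $P$.

When $P$ is known only up to normalization, a Stein kernel $h$ supplies fair bets, since each section $h(y,\cdot)$ has mean zero under $P$. The difficulty is to keep the wealth nonnegative, because Stein kernels are usually unbounded. Martinez-Taboada and Ramdas (2025) observed that pointwise bounds $h(y,\cdot)\ge-M(y)$ suffice. They proved exponential growth of the resulting wealth, found empirically that tighter bounds speed it up, and proposed the construction for general kernels.

We ask how much a better kernel, better bounds and better bets can achieve together. We answer this for $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(\theta,I_d)$ with $\|\theta\|=r$. The KL divergence is $r^2/2$ in every dimension, and a mixture likelihood ratio collects three quarters of it per observation after $O(d)$ observations. The kernel construction behaves very differently.

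- **With the best kernel, bounds and bets,** three quarters of the KL rate takes $(4/3)^{d/2+o(d)}$ observations.
- **With the best reweighting of past observations as well,** it takes $e^{(r/2+o(1))\sqrt d}$ observations.
- **At polynomial sample sizes,** a change of kernel improves the growth rate of the original test by a factor of order at least $d$. The new rate is optimal up to a logarithm.

The impossibility results extend to every null with a Gaussian factor, including Gaussian–Bernoulli restricted Boltzmann machines.

Section 2 discusses related work and Section 3 recalls the construction. Section 4 states its limits. Section 5 derives the kernels that attain them and examines three other tests. Section 6 concludes, and Appendix A contains the proofs.

## 2 RELATED WORK

Kernel betting tests were developed by Shekhar and Ramdas (2023) for two-sample testing, by Podkopaev et al. (2023) for independence testing, and by Zhou and Liu (2024) for goodness-of-fit. Their basic payoffs use uniformly bounded kernels. The closest work to ours is Martinez-Taboada and Ramdas (2025), whose growth guarantee concerns a fixed kernel and dimension as time tends to infinity.

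Limits that apply to all sequential tests are studied by Agrawal et al. (2025) and Ram and Ramdas (2026). In our problem they give the dimension-free benchmark $r^2/2$. Dombowsky et al. (2026) approach log-optimality for unnormalized models by Markov chain simulation, and Ramdas (2026) attains it for two-sample testing with growing kernel norm budgets. Those tests lie outside the construction studied here. The effect of dimension has been analyzed for particular batch kernel tests (Ramdas et al., 2015; Huang et al., 2023) and for particular betting tests of a mean (Durand and Wintenberger, 2025). We know of no earlier limit for pointwise-bounded kernel betting that is optimized over all kernels.

Our tools come from information theory. The constructions use soft covering (Wyner, 1975; Cuff, 2013), through a truncation argument also used for importance sampling by Chatterjee and Diaconis (2018). The curve in Theorem 2 is the weak-correlation limit of the relaxed Wyner common information computed by Sula and Gastpar (2019). Their formula does not apply directly, because our mixture components are themselves drawn from the unknown alternative. We use hypercontractivity instead, a route to converses also taken by Liu et al. (2015). The converse in Theorem 1 needs a different argument, which exploits the symmetry of the kernel.

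## 3 BACKGROUND

### 3.1 Stein Kernels

For a smooth positive definite base kernel $k$ and a null density $p$, the Langevin Stein kernel is

$$h(x,y)=\frac{\nabla_x\cdot\nabla_y\{p(x)k(x,y)p(y)\}}{p(x)p(y)}.\tag{1}$$

Our impossibility results use only the following properties.

**Definition 1 (Admissible pair).** Measurable functions $h:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and $M:\mathbb R^d\to(0,\infty)$ form an admissible pair if $h$ is symmetric and, for every $y$,

$$\int h(y,x)\,P(dx)=0,\qquad \inf_x h(y,x)\ge-M(y).$$

We assume neither smoothness nor positive definiteness of $h$, and no moment of $M$.

### 3.2 Betting with Pointwise Bounds

The wealth starts at $\mathcal K_0=1$ and evolves as $\mathcal K_t=\mathcal K_{t-1}\mathcal S_t(X_t)$. The payoff $\mathcal S_t\ge0$ is predictable and has $P$-mean one. By Ville's inequality, $\tau=\min\{t:\mathcal K_t\ge1/\alpha\}$ is a level-$\alpha$ test. Martinez-Taboada and Ramdas take $\mathcal S_1=1$ and

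$$\mathcal S_t(x)=1+\lambda_tg_t(x),\qquad g_t(x)=\frac{\sum_{i<t}h(X_i,x)}{\sum_{i<t}M(X_i)},\tag{2}$$

with predictable $\lambda_t\in[0,1]$. We also study a broader class.

**Definition 2 (Weighted and averaged tests).** A *weighted test* uses a deterministic sequence of admissible pairs $(h_t,M_t)$ and payoffs

$$\mathcal S_t(x)=1+\sum_{i<t}a_{t,i}h_t(X_i,x),\qquad a_{t,i}\ge0,\qquad\sum_{i<t}a_{t,i}M_t(X_i)\le1,$$

where the $a_{t,i}$ are predictable. It is an *averaged test* if $a_{t,i}$ does not depend on $i$.

Averaged tests are exactly those of the form (2), with a kernel that may change between rounds. Weighted tests can also discard, discount or importance-weight past observations.

## 4 LIMITS OF GOODNESS-OF-FIT BY KERNEL BETTING

Let $P=\mathcal N(0,I_d)$ and $Q_\theta=\mathcal N(\theta,I_d)$, and write $L_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ for the likelihood ratio. Fix $r>0$ and let $\sigma$ be the uniform law on $\{\|\theta\|=r\}$. Unless stated otherwise, the constants $c,C>0$ and the meaning of "large $d$" depend only on $r$. Define

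$$G_{\rm avg}(d,T)=\sup_{\text{averaged tests}}\ \inf_{\|\theta\|=r}\ \frac{\mathbb E_\theta\log\mathcal K_T}{T},$$

and define $G_{\rm wt}(d,T)$ in the same way over weighted tests. A test may depend on $d$, $T$ and $r$. Both answers involve

$$\Psi(m)=\tfrac12\{r^2-(r-m)_+^2\}.$$

For $m\le r$, this is the growth rate of the payoff $L_{m\theta/r}$, which bets on a shift of length $m$ in the correct direction.

As a benchmark, mix $\prod_{t\le T}L_v(X_t)$ over $v\sim\mathcal N(0,r^2I_d/d)$. The resulting test martingale satisfies

$$\frac{\mathbb E_\theta\log\mathcal K_T}{T}=\frac{r^2}{2}-\frac{d}{2T}\log\Big(1+\frac{Tr^2}{d}\Big).\tag{3}$$

### 4.1 Averaged Tests

**Theorem 1 (Best e-power of averaged tests).** *If $d,T\to\infty$ with $(\log T)/d\to\beta\in[0,\infty)$, then*

$$G_{\rm avg}(d,T)\to\Psi\big(r\sqrt{1-e^{-2\beta}}\big).$$

Informally, an averaged test compares the new observation with one past observation at a time. Among $e^{\beta d}$ past observations, the best aligned has correlation about $\sqrt{1-e^{-2\beta}}$ with the new one. The theorem says that this is exactly the proportion of the shift that the gambler can exploit. In particular, the growth rate vanishes at every subexponential sample size.

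### 4.2 Weighted Tests

**Theorem 2 (Best e-power of weighted tests).**

*(a) For $d\ge4r^2$ and $T\ge1$, every weighted test satisfies*

$$\int\mathbb E_\theta\Big[\max_{t\le T}\log\mathcal K_t\Big]\sigma(d\theta)\le T\left\{\Psi\Big(\frac{(\sqrt{\log T}+r)^2}{\sqrt d}\Big)+\frac{C}{\sqrt d}\right\}+3.$$

*This holds even if the weights may depend on $\theta$.*

*(b) If $d,T\to\infty$ with $(\log T)/\sqrt d\to\gamma\in[0,\infty)$, then $G_{\rm wt}(d,T)\to\Psi(\gamma)$.*

Since $\Psi(m)\le rm$, the growth rate is $O(\log T/\sqrt d)$ for $T\ge\sqrt d$. An explicit averaged test comes within a logarithm of this bound.

**Theorem 3 (Stopping times).** *Let $d$ be large.*

*(a) If $\alpha\le e^{-12}$ and a weighted test has $\mathbb P_\theta(\tau\le T)\ge1/2$ for all $\|\theta\|=r$, then*

$$T\log(2T)\ge c\sqrt d\,\log(1/\alpha).$$

*(b) Use (2) with $\lambda_t=1/2$, $M=1$, and the Stein kernel of Proposition 1 below with $\rho=d^{-1/2}$. For all $T\ge1$ and $\|\theta\|=r$,*

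$$\mathbb E_\theta\Big(\frac{r^2T}{2\sqrt d}-\log\mathcal K_T\Big)_+\le C\Big(\frac Td+\log(2T)\Big).$$

*Moreover, $\mathbb P_\theta\big(\tau\le C\sqrt d\log(d/\alpha)\big)\ge1/2$ for every $\alpha\in(0,1)$.*

At a fixed small level, every test needs order $\sqrt d$ observations for this problem (Ingster and Suslina, 2003). The additional cost of the construction lies in how slowly evidence accumulates afterwards. At $\alpha=e^{-d}$, for instance, weighted tests need at least order $d^{3/2}/\log d$ observations, while the expected log wealth in (3) passes $\log(1/\alpha)$ after $O(d)$.

**Other nulls.** The upper bounds on growth in Theorems 1 and 2, and Theorem 3(a), also hold for $P=\mathcal N(0,I_d)\otimes P_0$ with $P_0$ arbitrary and the shift acting on the first factor. A Gaussian–Bernoulli restricted Boltzmann machine with $d+d_h$ visible and $d_h$ hidden units has this form after a rotation and translation. The bounds also apply to the composite test of Martinez-Taboada and Ramdas whenever the null family contains such a $P$, since its wealth is a minimum over that family.

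**Tuned kernels.** Theorem 2(a) holds with $\log(NT)$ in place of $\log T$ if each payoff may combine sections of $N$ prescribed kernels. This covers a data-driven choice of bandwidth from a grid. Both extensions are justified at the end of Appendix A.4.

## 5 DERIVATION OF OPTIMAL KERNELS

### 5.1 The Mehler Construction

For $\rho\in[0,1)$, let $\Pi_\rho(y,\cdot)$ be the density of $\mathcal N(\rho y,(1-\rho^2)I_d)$ relative to $P$. This is Mehler's kernel,

$$\Pi_\rho(y,x)=(1-\rho^2)^{-d/2}\exp\Big(\frac{\rho\|x+y\|^2}{4(1+\rho)}-\frac{\rho\|x-y\|^2}{4(1-\rho)}\Big).\tag{4}$$

The definition gives, for all $\theta,w\in\mathbb R^d$,

$$\int\Pi_\rho(y,x)\,Q_\theta(dy)=L_{\rho\theta}(x),\qquad\Pi_\rho(y,x)=L_{\rho w}(x)\,\Pi_\rho(y-w,x-\rho w).\tag{5}$$

**Proposition 1.** *The base kernel $k=\int_0^\rho\Pi_s\,ds$ is positive definite, and its Stein kernel is $h=\Pi_\rho-1$. The pair $(h,1)$ is admissible.*

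*Proof.* Each $\Pi_s$ has the form $u(x)u(y)\exp(s\langle x,y\rangle/(1-s^2))$, so it is positive definite. The function $\varphi_s=p(x)\Pi_s(x,y)p(y)$ is the density of a standard Gaussian pair with correlation $s$. It satisfies $\partial_s\varphi_s=\nabla_x\cdot\nabla_y\varphi_s$ (Plackett, 1954). Hence (1) equals $\int_0^\rho\partial_s\Pi_s\,ds=\Pi_\rho-1$. Admissibility holds because $\Pi_\rho$ is symmetric and $\Pi_\rho(y,\cdot)$ is a density. ∎

For $\rho>0$ this kernel is unbounded above, so it makes essential use of the one-sided bound. Theorem 1 is attained with $\rho$ just below $\sqrt{1-e^{-2\beta}}$. Theorem 2 is attained with $\rho$ of order $d^{-1/4}$ and exponential weights that favor observations in the estimated direction of $\theta$.

### 5.2 Specific Examples

**Proposition 2.** *Let $d\ge5$ and $\|\theta\|=r$.*

*(a) **Inverse multiquadric kernel.** Use (2) with base kernel $(1+\|x-y\|^2)^{-1/2}$ and any bets. With the bound $M(y)=\|y\|^2+\|y\|+1$ obtained from the formulas of Martinez-Taboada and Ramdas,*

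$$\mathbb E_\theta\max_{t\le T}\log\mathcal K_t\le1+CTd^{-3/2}.$$

*With any other valid bound, the left side is at most $1+CT/d$.*

*(b) **Uniformly bounded kernels.** Let $\xi$ be a feature map into a separable Hilbert space, with $\|\xi\|\le1$ and $\int\xi\,dP=0$. Let $\mathcal S_t=1+\langle f_t,\xi(\cdot)\rangle$ with predictable $\|f_t\|\le1$. Then $\int\mathbb E_\theta\log\mathcal K_T\,\sigma(d\theta)\le CT/\sqrt d$ for every $T$.*

*(c) **Bounding the average directly.** Let $h$ be the Stein kernel of $k(x,y)=e^{-(\|x\|^2+\|y\|^2)/(2d)}(1+\langle x,y\rangle)$, and let $f_t=(t-1)^{-1}\sum_{i<t}h(X_i,\cdot)$. For a small constant $\lambda>0$, the payoffs*

$$\mathcal S_t=1+\frac{\lambda f_t}{\max\{2+r^2,\,-\inf_xf_t(x)\}}$$

*satisfy $\mathbb E_\theta\log\mathcal K_T\ge cT$ for all $T\ge Cd^4$.*

By (a), tightening the bound cannot match the gain from changing the kernel. By (b) and Theorem 1, pointwise bounds eventually outperform the unit-ball payoffs of every uniformly bounded kernel. Part (c) locates the exponential cost in Theorem 1: it comes from replacing the infimum of an average by an average of infima.

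## 6 CONCLUSION

We have found the best growth rate of betting with pointwise kernel bounds against high-dimensional Gaussian shifts. A constant fraction of the KL rate costs $e^{\Theta(d)}$ observations with averaging and $e^{\Theta(\sqrt d)}$ with reweighting. At polynomial sample sizes, a Mehler kernel gains a factor of order $d$ over the original test and leaves at most a logarithm to be gained.

The matching constructions are specific to the Gaussian null, and the impossibility results do not cover kernels learned freely from the data. Proposition 2(c) suggests a way past the barrier for general unnormalized models, namely computable lower bounds on the whole witness function.

## A PROOFS

### A.1 Notation

In the proofs of impossibility, $\mathbb E$ and $\mathbb P$ without a subscript also average over $\theta\sim\sigma$. Put $\iota(\rho)=-\frac12\log(1-\rho^2)$.

For an admissible pair, $R(y,\cdot)=1+h(y,\cdot)/M(y)$ is a probability density relative to $P$. Dropping the round index and writing $n=t-1$, every weighted payoff is therefore a mixture

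$$\mathcal S=w_0+\sum_{i=1}^nw_iR(X_i,\cdot),\qquad w_i=a_iM(X_i),\qquad w_0=1-\sum_{i=1}^nw_i\ge0.\tag{6}$$

We often use the following consequence of the Cauchy–Schwarz inequality:

$$Q_v(A)\le e^{\|v\|^2/2}P(A)^{1/2}.\tag{7}$$

### A.2 Preliminary Results

**Ville's inequality.** A nonnegative supermartingale with $N_0=1$ satisfies $\mathbb P(\sup_tN_t\ge x)\le1/x$. Hence $\mathbb E\sup_t\log N_t\le1$.

**Hypercontractivity (Nelson, 1973).** If $Z,Z'\sim P$ are jointly Gaussian with cross-covariance $\epsilon I_d$, where $\epsilon\in[0,1]$, then for all $f,g\ge0$,

$$\mathbb E[f(Z)g(Z')]\le\|f\|_{L^{1+\epsilon}(P)}\|g\|_{L^{1+\epsilon}(P)}.$$

**Spherical caps.** For fixed $y$ and $\rho\in[0,1)$, we have $P\{x:\langle x,y\rangle>\rho\|x\|\|y\|\}\le(1-\rho^2)^{(d-1)/2}$.

### A.3 Auxiliary Results

**Proposition 3.** *Let $\theta\sim\sigma$.*

*(i) We have $\mathbb Ee^{\langle\theta,v\rangle}\le e^{r^2\|v\|^2/(2d)}$. For each fixed $A$, the difference between the two sides tends to zero as $d\to\infty$, uniformly over $\|v\|\le A\sqrt d$.*

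*(ii) For $s\in[0,1]$ and $f\in L^2(P)$, we have $\mathbb E\big(\int f\,(L_{s\theta}-1)\,dP\big)^2\le C\|f\|_{L^2(P)}^2/d$.*

*Proof.* Odd moments of $\langle\theta,v\rangle$ vanish, and

$$\mathbb E\langle\theta,v\rangle^{2j}=\frac{(2j-1)!!\,(r\|v\|)^{2j}}{d(d+2)\cdots(d+2j-2)}.$$

Termwise comparison of power series and dominated convergence give (i).

For (ii), consider the map from $L^2(P)$ to $L^2(\sigma)$ that sends $f$ to $\int f(L_{s\theta}-1)\,dP$. Its composition with its adjoint has kernel $e^z-1$ on $L^2(\sigma)$, where $z=s^2\langle\theta,\theta'\rangle$. The kernel $z$ has operator norm $s^2r^2/d$. The remainder is at most $e^{r^2}z^2/2$ in absolute value, so by the moment formula its Hilbert–Schmidt norm is at most $C/d$. ∎

**Proposition 4 (Soft covering).** *Let $\zeta_0,\ldots,\zeta_n$ be independent with law $P$, and put $Y_i=L_v(\zeta_i)\Pi_\rho(\zeta_i-v,\zeta_0)$. If $\Delta=\log n-\|v\|^2/2-d\,\iota(\rho)>0$, then*

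$$\mathbb E\Big|\frac1n\sum_{i=1}^nY_i-1\Big|\le e^{-\Delta/4}+\frac{8(\|v\|^2+d\rho^2)}{\Delta^2}.$$

*Proof.* Given $\zeta_0$, the $Y_i$ are i.i.d. with mean one. Under the measure with density $Y_1$, the pair $(\zeta_1-v,\zeta_0)$ is standard Gaussian with correlation $\rho$. Let $U,U'$ be its standardized sum and difference. By (4),

$$\log Y_1=\log n-\Delta+\langle v,\zeta_1-v\rangle+\tfrac\rho2(\|U\|^2-\|U'\|^2).$$

The last two terms are centered and uncorrelated, with total variance $\|v\|^2+d\rho^2$. Chebyshev's inequality gives

$$\mathbb E\big[Y_1\mathbf 1\{Y_1>ne^{-\Delta/2}\}\big]\le4(\|v\|^2+d\rho^2)/\Delta^2.$$

The average of the variables $Y_i\mathbf 1\{Y_i\le ne^{-\Delta/2}\}$ has conditional variance at most $e^{-\Delta/2}$. The triangle inequality finishes the proof. ∎

**Proposition 5.** *Let $Z\sim P$ and $\theta=rZ/\|Z\|$. Given $Z$, let $X_1,\ldots,X_n$ be i.i.d. from $Q_\theta$, with $n<T$. Let $\mathcal S$ be a mixture (6) whose weights may depend on $Z$ and all the $X_i$. For $\epsilon\in[0,1)$, put $q=1+\epsilon$ and $\widetilde Q_Z=\mathcal N(\epsilon Z,(1-\epsilon^2)I_d)$. Then*

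$$q\log\mathbb E\int\mathcal S^{1/q}\,d\widetilde Q_Z\le\epsilon\,(\sqrt{\log T}+r)^2.$$

*Proof.* By subadditivity, $\mathcal S^{1/q}\le w_0^{1/q}+\sum_iw_i^{1/q}R(X_i,\cdot)^{1/q}$. Let $\bar w_i(z,y)=\mathbb E[w_i\mid Z=z,X_i=y]$, and let $Z'\sim\widetilde Q_Z$ given $Z$. The function $R(y,\cdot)^{1/q}$ has unit norm in $L^q(P)$. Applying Jensen's inequality, hypercontractivity for each fixed $y$, and Jensen's inequality again,

$$\begin{aligned}\mathbb E\Big[w_i^{1/q}\int R(X_i,\cdot)^{1/q}d\widetilde Q_Z\Big]&\le\int\mathbb E\big[L_\theta(y)\bar w_i(Z,y)^{1/q}R(y,Z')^{1/q}\big]P(dy)\\&\le\int\big(\mathbb E[L_\theta(y)^q\bar w_i(Z,y)]\big)^{1/q}P(dy)\\&\le\big(\mathbb E[w_iL_\theta(X_i)^\epsilon]\big)^{1/q}.\end{aligned}$$

Also $\mathbb Ew_0^{1/q}\le(\mathbb Ew_0)^{1/q}$. Put $L^*=\max\{1,L_\theta(X_1),\ldots,L_\theta(X_n)\}$. Hölder's inequality over these $n+1\le T$ terms gives

$$q\log\mathbb E\int\mathcal S^{1/q}d\widetilde Q_Z\le\epsilon\log T+\log\mathbb E(L^*)^\epsilon.$$

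For real $j\ge1$ we have $\mathbb E(L^*)^j\le Te^{j(j+1)r^2/2}$. The last term is therefore at most $\epsilon\{(\log T)/j+(j+1)r^2/2\}$. With $j=1+\sqrt{2\log T}/r$, this is at most $\epsilon(r\sqrt{2\log T}+r^2)$. ∎

### A.4 Proofs of Main Theorems

**Proof of Theorem 1, upper bound.** Fix $\rho\in(0,1)$ with $\iota(\rho)>\beta$. Each round contributes at most $r^2/2$ to the expected log wealth, so rounds with $n<\sqrt T$ are negligible. Write $X=X_{n+1}$. It suffices to prove

$$\limsup\mathbb E\log\mathcal S(X)\le\Psi(r\rho)\tag{8}$$

along any sequence of averaged payoffs with $\sqrt T\le n<T$. In this proof $C$ may also depend on $\beta$, and $a$ is the common value of the $a_i$.

*Reduction to a likely event.* Put $W=\mathcal S(X)/L_{\rho\theta}(X)$. We have $\mathbb E[\mathcal S(X)/L_\theta(X)]=1$, and $\log(L_\theta/L_{\rho\theta})(X)$ is Gaussian with bounded mean and variance. Hence $\mathbb E(\log W)_+^2\le C$. For any event $E$, use $\log W\le W-1$ on $E$ and Cauchy–Schwarz on $E^c$ to get

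$$\mathbb E\log\mathcal S(X)\le\Psi(r\rho)+\mathbb E[W\mathbf 1_E]-1+C\,\mathbb P(E^c)^{1/2}.\tag{9}$$

*Controlling the weights.* Let $B=\{\|y\|^2\le Ad\}$, with $A=A(\beta)$ so large that $TP(B^c)^{1/2}\to0$. By (7), all observations lie in $B$ with probability tending to one. By Proposition 3(i), every fixed positive or negative $\sigma$-moment of $L_{s\theta}(y)$ is bounded uniformly over $y\in B$ and $s\in[0,1]$.

Fix $\kappa\ge1$. For large $n$, continuity gives $b>0$ with $\int_B\min(M/b,1)\,dP=\kappa/n$. Multiplying $h$ and $M$ by a constant and dividing $a$ by it, we may assume $b=n/\kappa$. Then $\widetilde M=\mathbf 1_B\min(M,b)$ has $P$-mean one.

Put $\bar M_\theta=\int\widetilde ML_\theta\,dP$. Jensen's inequality gives

$$\mathbb E\bar M_\theta^{-1}\le\int\widetilde M\,\mathbb E[L_\theta^{-1}]\,dP\le C.$$

Given $\theta$, the average $n^{-1}\sum_i\widetilde M(X_i)$ has mean $\bar M_\theta$ and variance at most $\bar M_\theta/\kappa$. Hence

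$$\mathbb P\Big(\sum_i\widetilde M(X_i)<b\Big)\le\mathbb P(\bar M_\theta<2/\kappa)+\mathbb E\frac4{\kappa\bar M_\theta}\le\frac C\kappa.$$

Let $E_1$ be the event that $X_1,\ldots,X_n\in B$ and $\sum_i\widetilde M(X_i)\ge b$. Since $a\sum_iM(X_i)\le1$, on $E_1$ we have

$$a\le\kappa/n,\qquad w_i\le\min\{1,M(X_i)/b\}=\kappa\widetilde M(X_i)/n.\tag{10}$$

*Using symmetry.* Split $B$ into $B_0=B\cap\{M\le b\}$ and $B_1=B\setminus B_0$. Define $R^\flat=\min(R,\sqrt d)$ and

$$J(y,x)=M(y)\big(R(y,x)-\sqrt d\big)_+\,\mathbf 1\{x,y\in B_0,\ \langle x,y\rangle\le\rho\|x\|\|y\|\}.$$

Then $J\le h_+$. Symmetry gives $h_-(y,x)\le\min\{M(x),M(y)\}$. So for $y\in B_0$ and large $d$,

$$\int h_+(y,\cdot)\,dP=\int h_-(y,\cdot)\,dP\le1+bP(B^c)\le2.$$

By symmetry again, both marginals of the measure $\nu(dy,dx)=J(y,x)P(dy)P(dx)$ are at most $2P$.

*The likely event.* Let $E$ be the intersection of $E_1$ with the following events:

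1. $X\in B_0$;
2. $R(X_i,X)\le\sqrt d$ for every $i$ with $X_i\in B_1$;
3. $\langle X_i,X\rangle\le\rho\|X_i\|\|X\|$ for every $i\le n$.

Since $P(B_1)\le\kappa/n$, each observation lies in $B_1$ with probability at most $C\kappa/n$. So the first event fails with probability $o(1)$. By Markov's inequality and (7), the second fails with probability at most $C\kappa d^{-1/4}$. By the cap bound and (7), the third fails with probability at most $C\{T(1-\rho^2)^{(d-1)/2}\}^{1/2}=o(1)$. Thus $\mathbb P(E^c)\le C/\kappa+o(1)$.

On $E$ we have $\mathcal S(X)=\widetilde{\mathcal S}(X)$, where

$$\widetilde{\mathcal S}=w_0+\sum_iw_iR^\flat(X_i,\cdot)+a\sum_iJ(X_i,\cdot).$$

Since $0\le\widetilde{\mathcal S}\le\mathcal S$ everywhere, $\int\widetilde{\mathcal S}\,dP\le1$. Put $\ell_\theta=L_{(1-\rho)\theta}$ and $D=e^{\rho(1-\rho)r^2}\ge1$, so that $L_\theta/L_{\rho\theta}=\ell_\theta/D$. Then

$$\mathbb E[W\mathbf 1_E]\le D^{-1}\mathbb E\Big[\mathbf 1_{E_1}\int\widetilde{\mathcal S}\ell_\theta\,dP\Big].$$

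With $\psi_\theta(y)=\int J(y,\cdot)(\ell_\theta-D)\,dP$, we have

$$\int\widetilde{\mathcal S}\ell_\theta\,dP\le D+\sum_iw_i\int R^\flat(X_i,\cdot)(\ell_\theta-1)\,dP+a\sum_i\psi_\theta(X_i).\tag{11}$$

*The first sum in (11).* We have $\int R^\flat(y,\cdot)^2dP\le\sqrt d$. By (10), Cauchy–Schwarz and Proposition 3(ii), the expectation of this sum on $E_1$ is at most

$$\kappa\int\widetilde M(y)\,\mathbb E\Big[L_\theta(y)\Big|\int R^\flat(y,\cdot)(\ell_\theta-1)\,dP\Big|\Big]P(dy)\le C\kappa d^{-1/4}.$$

*The second sum in (11).* Given $\theta$, the variables $\psi_\theta(X_i)$ are i.i.d. with mean

$$F(\theta)=\int\phi_\theta\,d\nu,\qquad\phi_\theta(y,x)=L_\theta(y)(\ell_\theta(x)-D).$$

Also $\mathbb E\psi_\theta(X_1)^2\le2\int\mathbb E[L_\theta(y)(\ell_\theta(x)-D)^2]\,d\nu\le C$. By (10), the expectation of the second sum on $E_1$ is at most $\kappa\,\mathbb EF(\theta)_++C\kappa/\sqrt n$. We show that $\mathbb EF(\theta)_+\to0$.

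The marginals of $\nu$ are at most $2P$. So outside a set of $\nu$-measure $o(1)$, both $\|x\|^2/d$ and $\|y\|^2/d$ lie within $d^{-1/4}$ of one. For such pairs with $J(y,x)>0$, Proposition 3(i) gives, uniformly,

$$\mathbb E\phi_\theta(y,x)=e^{(1-\rho)r^2\langle x,y\rangle/d}-D+o(1)\le o(1).$$

The left side is bounded on $B\times B$, so $\mathbb EF(\theta)\le o(1)$.

Likewise, outside a set of $\nu\otimes\nu$-measure $o(1)$, the four inner products between $\{x,y\}$ and $\{x',y'\}$ are at most $d^{3/4}$ in absolute value. For vectors $v,v'$ of norm $O(\sqrt d)$, Proposition 3(i) gives

$$\operatorname{Cov}\big(e^{\langle\theta,v\rangle},e^{\langle\theta,v'\rangle}\big)=e^{r^2(\|v\|^2+\|v'\|^2)/(2d)}\big(e^{r^2\langle v,v'\rangle/d}-1\big)+o(1).$$

So the covariance of $\phi_\theta(y,x)$ and $\phi_\theta(y',x')$ is uniformly $o(1)$ outside the exceptional set, and it is bounded on $B^4$. Thus $\operatorname{Var}F(\theta)\to0$, and $\mathbb EF(\theta)_+\to0$.

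*Combining the bounds.* We have shown $\mathbb E[W\mathbf 1_E]\le1+o(1)$ for each fixed $\kappa$. By (9), the left side of (8) is at most $\Psi(r\rho)+C/\sqrt\kappa$. Letting $\kappa\to\infty$ proves (8). Finally let $\rho\downarrow\sqrt{1-e^{-2\beta}}$. ∎

**Proof of Theorem 2(a).** Use the notation of Proposition 5, with

$$\gamma_T=\frac{(\sqrt{\log T}+r)^2}{\sqrt d},\qquad s=(r-\gamma_T)_+,\qquad\epsilon=\frac s{\sqrt d}\le\frac12.$$

Let $U_t=\max\{1,\int\mathcal S_t^{1/q}d\widetilde Q_Z\}$. This is the integral for the modified mixture that sets $w_0=1$ whenever the original integral is below one. Proposition 5 therefore gives $q\,\mathbb E\log U_t\le s\gamma_T$.

Put $V_t=\sum_{j\le t}\log(dQ_\theta/d\widetilde Q_Z)(X_j)$. Given $Z$, the process $N_t=\mathcal K_t^{1/q}e^{-V_t}/\prod_{j\le t}U_j$ is a nonnegative supermartingale. So is $j\mapsto e^{V_{T-j}-V_T}$, when the observations are read backwards. Since $U_t\ge1$,

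$$\frac1q\max_{t\le T}\log\mathcal K_t\le\max_{t\le T}\log N_t+\max_{t\le T}(V_t-V_T)+V_T+\sum_{t\le T}\log U_t.$$

Ville's inequality and $2q\le3$ give

$$\mathbb E\max_{t\le T}\log\mathcal K_t\le3+T(q\,\mathbb EV_1+s\gamma_T).$$

The Gaussian KL formula, together with $\log(1-\epsilon^2)\le-\epsilon^2$ and $\mathbb E(\|Z\|-\sqrt d)^2\le2$, yields

$$q\,\mathbb EV_1\le\frac{\mathbb E(r-\epsilon\|Z\|)^2+d\epsilon^4}{2(1-\epsilon)}\le\frac{(r-s)^2}2+\frac C{\sqrt d}.$$

Finally, $(r-s)^2/2+s\gamma_T=\Psi(\gamma_T)$. This proves (a), and hence the upper bound in (b). ∎

**Proof of the lower bounds in Theorems 1 and 2(b).** If $\beta=0$ or $\gamma=0$, it suffices never to bet. Otherwise fix $\lambda\in(0,1)$ and choose parameters as follows.

- For Theorem 1, fix $\rho$ with $\iota(\rho)<\beta$. Put $m=r\rho$, $v=0$ and $n_0=0$.
- For Theorem 2, fix $0<m<\min(\gamma,r)$. Put $\rho^2=m/\sqrt d$ and $n_0=d^2$. Let $v$ have length $m/\rho$ and the direction of the mean of the first $n_0$ observations.

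Do not bet while $n:=t-1-n_0<T/d$, which excludes $o(T)$ rounds. Afterwards use

$$\mathcal S_t(x)=1-\lambda+\lambda\,\frac{\sum_{n_0<i<t}L_v(X_i)\Pi_\rho(X_i,x)}{\sum_{n_0<i<t}L_v(X_i)}.\tag{12}$$

By Proposition 1 this is a weighted test, and in the first case it is averaged.

Condition on $v$. Put $\mu=\rho(\theta+v)$, $\zeta_i=X_i-\theta$ and $\zeta_0=X_t-\mu$. By (5), the ratio in (12) at $x=X_t$ equals

$$L_\mu(X_t)\,\frac{n^{-1}\sum_iL_v(\zeta_i)\Pi_\rho(\zeta_i-v,\zeta_0)}{n^{-1}\sum_iL_v(\zeta_i)}.$$

We apply Proposition 4. In the first case, $\Delta$ is at least a positive multiple of $d$, and $d\rho^2\le d$. In the second case, $\|v\|^2=d\rho^2=m\sqrt d$ and $\Delta\ge(\gamma-m-o(1))\sqrt d$. In both cases the bound of Proposition 4 tends to zero. Here $\zeta_0$ has a nonzero but bounded mean, which does not affect convergence in probability, by (7). So the numerator tends to one in probability. So does the denominator, by Proposition 4 with $\rho=0$.

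In both cases $\|\mu-m\theta/r\|\to0$ in probability, and $\mu$ is independent of $X_t$. Hence

$$\mathcal S_t(X_t)=1-\lambda+\lambda L_{m\theta/r}(X_t)(1+o_{\mathbb P}(1)),$$

uniformly over $\theta$ and the rounds in which we bet. The law of $L_{m\theta/r}(X_t)$ depends only on $m$ and $r$, and $\mathcal S_t\ge1-\lambda$. Fatou's lemma and concavity give

$$\liminf\mathbb E_\theta\log\mathcal S_t(X_t)\ge\mathbb E_\theta\log\big(1-\lambda+\lambda L_{m\theta/r}(X_1)\big)\ge\lambda\Psi(m).$$

Let $\lambda\uparrow1$, and let $m$ increase to its supremum. ∎

**Proof of Theorem 3.** For (a), Markov's inequality and Theorem 2(a) give

$$\tfrac12\log(1/\alpha)\le CT\log(2T)/\sqrt d+3.$$

The claim follows because $3\le\frac14\log(1/\alpha)$.

For (b), let $\mu_t$ and $v_t$ be the first and second moments of $g_t(X_t)$ given the past. For $g\ge-1$ we have $(1+g/2)^{-1}\le1-g/2+g^2/2$. Hence

$$N_t=\mathcal K_t^{-1}\exp\Big\{\tfrac12\sum_{j=2}^t(\mu_j-v_j)\Big\}$$

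is a supermartingale, and $\mathbb E_\theta(\log N_T)_+\le1$.

By (5) and $z-1\ge\log z$,

$$\mu_t=\frac1{t-1}\sum_{i<t}L_{\rho\theta}(X_i)-1\ge\rho r^2-\frac{\rho^2r^2}2+\frac\rho{t-1}\sum_{i<t}\langle\theta,X_i-\theta\rangle.$$

The last term has standard deviation $\rho r/\sqrt{t-1}$. Since $\rho^2=1/d$, this gives $\mathbb E_\theta(\rho r^2-\mu_t)_+\le C(1/d+1/t)$.

Conditioning on $X_t$ and evaluating Gaussian integrals with (4),

$$\begin{aligned}\mathbb E_\theta v_t&\le\mathbb E_\theta(L_{\rho\theta}(X_1)-1)^2+\frac{\mathbb E_\theta\Pi_\rho(X_1,X_2)^2}{t-1}\\&=e^{(2\rho+\rho^2)r^2}-2e^{\rho r^2}+1+\frac{(1-\rho^2)^{-d}e^{2\rho r^2/(1-\rho)}}{t-1}\le C\Big(\frac1d+\frac1t\Big).\end{aligned}$$

Substituting into $\log\mathcal K_T=\frac12\sum_{t=2}^T(\mu_t-v_t)-\log N_T$ proves the first claim. Markov's inequality then gives

$$\mathbb P_\theta\Big(\log\mathcal K_T<\frac{r^2T}{4\sqrt d}\Big)\le C\Big(\frac1{\sqrt d}+\frac{\sqrt d\log(2T)}T\Big).$$

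Taking $T=\lceil A\sqrt d\log(d/\alpha)\rceil$ with $A=A(r)$ large proves the second claim. ∎

**The extensions in Section 4.** For $P=\mathcal N(0,I_d)\otimes P_0$, read all norms, inner products and likelihood ratios in the Gaussian coordinate, and replace $\widetilde Q_Z$ by $\widetilde Q_Z\otimes P_0$. The only change is in Proposition 5. There, hypercontractivity is applied to the $P_0$-average of $R(y,\cdot)^{1/q}$, whose $L^q$ norm is at most one by Jensen's inequality. With $N$ kernels, the only change is that Hölder's inequality in Proposition 5 runs over at most $NT$ terms.

### A.5 Proof of Proposition 2

For the base kernels in (a) and (c), put $\bar k(y)=\mathbb E_\theta k(y,X)$. Gaussian integration by parts gives

$$f(y):=\mathbb E_\theta h(y,X)=\langle\theta,y\rangle\bar k(y)-\langle\theta,\nabla\bar k(y)\rangle,\qquad\mathbb E_\theta f(X)=r^2\,\mathbb E_\theta\bar k(X).\tag{13}$$

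**(a)** A noncentral chi-squared variable stochastically dominates the central one. Hence, for all $y$,

$$\mathbb E_\theta\|X-y\|^{-2}\le\frac1{d-2},\qquad\mathbb E_\theta\|X\|^{-4}\le\frac1{(d-2)(d-4)}.$$

Since $\|\nabla_yk\|\le k\le\|x-y\|^{-1}$, equation (13) gives $\|f\|_{L^2(Q_\theta)}\le C/\sqrt d$. The conditional mean of $g_t(X_t)$ is $\mu_t=\sum_{i<t}f(X_i)/\sum_{i<t}M(X_i)$. By Cauchy–Schwarz and convexity,

$$\mathbb E_\theta|\mu_t|\le\|f\|_{L^2(Q_\theta)}\,\|1/M\|_{L^2(Q_\theta)}.$$

This is at most $Cd^{-3/2}$ when $M(y)\ge\|y\|^2$. For a general bound, note that

$$h(y,x)=\langle x,y\rangle k+(d-\|x-y\|^2)k^3-3\|x-y\|^2k^5$$

tends to $-\|y\|$ as $x\to\infty$ in the direction $-y$. Every valid bound thus has $M(y)\ge\|y\|$, which gives $\mathbb E_\theta|\mu_t|\le C/d$. Both claims follow from Ville's inequality for the supermartingale $\mathcal K_t\exp(-\sum_{j=2}^t|\mu_j|)$.

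**(b)** Each round contributes at most $\|\mathbb E_\theta\xi(X)\|$ to the expected log wealth. Apply Proposition 3(ii) to the coordinates of $\xi$ in an orthonormal basis and sum. This gives $\int\|\mathbb E_\theta\xi(X)\|^2\sigma(d\theta)\le C/d$.

**(c)** Put $\chi(x)=e^{-\|x\|^2/(2d)}$ and $\omega=1+1/d$. The Stein kernel has the feature map $\chi(x)(-\omega x,\ I_d-\omega xx^\top)$, whose squared norm is at most $Cd^2$. Therefore

$$\mathbb E_\theta\|f_t-f\|_\infty^2\le Cd^4/(t-1).$$

Let $z=\langle\theta,y\rangle$ and $\bar\chi=\mathbb E_\theta\chi(X)$. Jensen's inequality gives $e^{-(1+r^2)/2}\le\bar\chi\le1$. We have $\bar k(y)=\bar\chi\chi(y)(1+z/\omega)$, so (13) gives

$$f(y)=\bar\chi\chi(y)(z^2+\omega z-r^2/\omega)\ge-1-r^2,\qquad\mathbb E_\theta f\ge r^2\bar\chi^2\ge c,\qquad\mathbb E_\theta f^2\le C.$$

For a small constant $\delta\le1$, the event $\|f_t-f\|_\infty\le\delta$ has probability at least $1-Cd^4/t$. On this event the denominator of the payoff equals $2+r^2$. Take $\lambda\le1/2$ small. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the conditional mean of $\log\mathcal S_t(X_t)$ on this event is at least $c\lambda-C\lambda^2>0$. Always, $\mathcal S_t\ge1/2$. Hence $\mathbb E_\theta\log\mathcal S_t(X_t)\ge c$ for $t\ge Cd^4$, and each earlier round loses at most $\log2$. Summing over $t$ completes the proof. ∎
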